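\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Geometric Moment Contraction of Stochastic Gradient Descent: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Geometric Moment Contraction (GMC) theorem of Li, Lou, Richter and Wu for Stochastic Gradient Descent (SGD) with a constant step size. The theorem is obtained for every moment order $p>1$, with the original assumptions, step-size range and contraction constant. Two observations shorten the argument. First, for $1<p<2$, the map $x\mapsto|x|^{p-2}x$ is a mixture of projections onto balls, which yields the constant $2^{2-p}$ without any optimization. Second, the moment inequality that proves contraction also bounds the stationary error, because a stationary chain cannot contract towards the minimizer. As a by-product, the latter bound becomes explicit and holds for all $p>1$ on the whole step-size range.

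\medskip
\noindent\textbf{\textit{Keywords:}} stochastic gradient descent, geometric moment contraction, iterated random function, heavy-tailed noise, moment inequality
\end{abstract}

\section{Introduction}

Let $G:\RR^d\to\RR$ be a strongly convex risk, given as the mean of a measurable loss $g$ under a data distribution $\Pi$. The target of estimation is
\begin{equation}\label{eq_goal}
    \theta^*=\arg\min_{\theta\in\RR^d}G(\theta),\qquad G(\theta)=\EE_{X\sim\Pi}[g(\theta,X)].
\end{equation}
From a point $\theta_0\in\RR^d$ and independent samples $X_1,X_2,\ldots$ with law $\Pi$, Stochastic Gradient Descent (SGD; \citealp{RM}) with step size $\gamma>0$ computes
\begin{equation}\label{eq_SGD}
    \theta_k(\gamma)=\theta_{k-1}(\gamma)-\gamma\nabla g(\theta_{k-1}(\gamma),X_k),\qquad k\ge1.
\end{equation}

For fixed $\gamma$ the iterates form a Markov chain, whose stationary law was studied by \citet{Pflug} and \citet{DDB}, among others. \citet{LLRW} treat \eqref{eq_SGD} as an iterated random function. Their main result (Theorem~1 there) states that, for every $p>1$ and every $\gamma$ below an explicit threshold $\gamma(p)$, one SGD step is a contraction in $\cL^p$. It further states that the chain couples geometrically fast to a unique stationary regime, which for $p\ge2$ lies within $\cL^p$-distance $O(\gamma^{1/2})$ of $\theta^*$. Their quenched limit theorems, derivative processes, bias expansion and inference methods all rest on this theorem.

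The original proof uses a separate tool for each assertion. The contraction comes from two inequalities for $|x+y|^p$, one for $p\ge2$ and one for $1<p<2$. Each is obtained by optimizing over the angle between $x$ and $y$ and splitting into subcases, and the second is completed by Proposition~1.8 of \citet{Pinelis15}. Stationarity is deduced from \citet{WuShao} and \citet{DF}. The stationary error is bounded by a new recursion, based on the martingale inequality of \citet{Rio}. Two related proofs cover parts of the theorem. For $p\ge2$, \citet{LLSW} obtain a version with different constants from a vector form of Rio's inequality. \citet[Proposition~2.3]{Wu26} reproves the one-step contraction, again through power inequalities for the two ranges of $p$.

We replace these tools by two observations. The first settles the heavy-tailed range $1<p<2$. If $P_t$ is the projection onto the ball $\{|x|\le t\}$, then
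\begin{equation}\label{eq_mixture}
    |x|^{p-2}x=(p-1)(2-p)\int_0^\infty P_t(x)\,t^{p-3}\,dt .
\end{equation}
Each $P_t$ is non-expansive and has a range of diameter $2t$, and these two facts give exactly the constant required in the theorem. The second observation is that the stationary error needs no inequality of its own. If the stationary chain is at $\cL^p$-distance $M$ from $\theta^*$, then the noise at $\theta^*$, of size $\sigma_p$, acts like an increase of the Lipschitz constant from $L_p$ to $L_p+\sigma_p/M$. Were $M$ too large, the contraction estimate would still apply and would bring the chain strictly closer to $\theta^*$, contradicting stationarity.

\textit{Contributions.}
The theorem is due to \citet{LLRW}; what this paper offers is its proof. We (i) remove both angle optimizations, using \eqref{eq_mixture} for $1<p<2$ and Taylor's formula for $p\ge2$; (ii) derive every assertion from one moment inequality, with no outside input beyond textbook facts; and (iii) obtain, with no further work, an explicit bound on the stationary error for all $p>1$ and all $\gamma<\gamma(p)$. The theorem is stated in Section~\ref{sec_gmc} and proved in Appendix~\ref{sec_proof}. The origins of the individual ingredients are given in Appendix~\ref{sec_refs}.

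\textit{Notation.}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\bm I_d$ for the identity matrix, $a\wedge b$ for $\min\{a,b\}$, and $\Rightarrow$ for weak convergence. A random vector $U$ is in $\cL^p$ when $\|U\|_p=(\EE|U|^p)^{1/p}$ is finite. The variables $X$ and $X_k$, $k\in\ZZ$, are independent with law $\Pi$. We put $q=p\wedge2$ and $J(x)=|x|^{p-2}x$, with $J(0)=0$, so that the gradient of $|x|^p$ is $pJ(x)$.

\section{Geometric Moment Contraction}\label{sec_gmc}

In terms of the random map
\begin{equation*}
    F_X(\theta)=\theta-\gamma\nabla g(\theta,X),
\end{equation*}
recursion \eqref{eq_SGD} reads $\theta_k(\gamma)=F_{X_k}(\theta_{k-1}(\gamma))$. Fix $p>1$. We work under the two conditions of \citet{LLRW}.

\begin{assumption}[$\mu$-strong convexity]\label{asm_conv}
Each function $g(\cdot,x)$ is continuously differentiable. For some $\mu>0$, the mean gradient $m(\theta)=\EE[\nabla g(\theta,X)]$ satisfies
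\[
\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2,\qquad\theta,\theta'\in\RR^d.
\]
\end{assumption}

\begin{assumption}[Stochastic Lipschitz continuity]\label{asm_Lip}
The quantity $\sigma_p=\|\nabla g(\theta^*,X)\|_p$ is finite, and for some $L_p>0$,
\[
\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L_p|\theta-\theta'|,\qquad\theta,\theta'\in\RR^d.
\]
\end{assumption}

By Assumption~\ref{asm_Lip}, $m$ is Lipschitz and $\EE|\nabla g(\theta,X)|$ is locally bounded. Fubini's theorem then gives $G(\theta+h)-G(\theta)=\int_0^1\langle m(\theta+th),h\rangle\,dt$. Hence $m=\nabla G$ and $m(\theta^*)=0$.

All constants in the theorem can be expressed through one strictly increasing function of $u\ge0$, namely
\begin{equation}\label{eq_R}
    R(u)=
    \begin{cases}
        2^{2-p}u^p, & 1<p<2,\\[1mm]
        (1+u)^p-1-pu=p(p-1)u^2\int_0^1(1-t)(1+tu)^{p-2}\,dt, & p\ge2,
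    \end{cases}
\end{equation}
where the last equality is Taylor's formula. These expressions show that
\begin{equation}\label{eq_scaling}
    R(su)\le s^qR(u),\qquad 0\le s\le1.
\end{equation}
In particular, $R(u)/u$ increases strictly and continuously from $0$ to $\infty$, so a unique $\gamma(p)>0$ satisfies
\begin{equation}\label{eq_gammap}
    R(\gamma(p)L_p)=p\mu\gamma(p).
\end{equation}
This is the threshold of \citet{LLRW}. It equals $(p\mu/(2^{2-p}L_p^p))^{1/(p-1)}$ for $1<p<2$, and it is the positive root of $(1+\gamma L_p)^p=1+p\gamma L_p+p\mu\gamma$ for $p\ge2$.

\begin{theorem}[Geometric moment contraction]\label{thm_GMC}
Let Assumptions~\ref{asm_conv} and~\ref{asm_Lip} hold with $p>1$, and let $0<\gamma<\gamma(p)$.
\begin{itemize}
\item[(i)] The equation $\rho^p=1-p\mu\gamma+R(\gamma L_p)$ defines a number $\rho\in[0,1)$, and
\begin{equation}\label{eq_contraction}
    \|F_X(\theta)-F_X(\theta')\|_p\le\rho|\theta-\theta'|,\qquad\theta,\theta'\in\RR^d.
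\end{equation}
\item[(ii)] Recursion \eqref{eq_SGD} has exactly one stationary distribution $\pi_\gamma$. Its $p$-th moment is finite, and $\theta_k(\gamma)\Rightarrow\pi_\gamma$ from every $\theta_0\in\RR^d$. If $\theta_k^\circ(\gamma)$ follows \eqref{eq_SGD} from a point $\theta_0^\circ(\gamma)\sim\pi_\gamma$ independent of $(X_k)_{k\ge1}$, then
\begin{equation}\label{eq_coupling}
    \|\theta_k(\gamma)-\theta_k^\circ(\gamma)\|_p\le\rho^k\|\theta_0-\theta_0^\circ(\gamma)\|_p
    =\rho^k\Big[\int|\theta_0-y|^p\,\pi_\gamma(dy)\Big]^{1/p}.
\end{equation}
\item[(iii)] For every $k\ge0$,
\begin{equation}\label{eq_moment}
    \|\theta_k^\circ(\gamma)-\theta^*\|_p\le\frac{\sigma_p/L_p}{(\gamma(p)/\gamma)^{1-1/q}-1}.
\end{equation}
In particular, if $p\ge2$, then $\|\theta_k^\circ(\gamma)-\theta^*\|_p^2=O(\gamma)$ as $\gamma\to0$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) and the last sentence of (iii) together make up Theorem~1 of \citet{LLRW}, with the same $\rho$ and $\gamma(p)$. Inequality \eqref{eq_moment} is an addition. Table~\ref{table_compare} compares the two proofs.

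\begin{table}[htb]
\centering\small
\caption{Ingredients of the two proofs.}\label{table_compare}
\smallskip
\begin{tabular}{lll}
\toprule
Assertion & \citet{LLRW} & This paper\\
\midrule
Contraction, $1<p<2$ & angle optimization in two subcases, & identity \eqref{eq_mixture}\\
 & then \citet{Pinelis15} & \\[1mm]
Contraction, $p\ge2$ & angle optimization in two subcases, & Taylor and H\"older\\
 & then Taylor and H\"older & \\[1mm]
Stationary law & \citet{WuShao}, & Banach's fixed point theorem\\
 & \citet{DF} & \\[1mm]
Stationary error & centering, \citet{Rio}, & the inequality already\\
 & and a second recursion & used for the contraction\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Size of the stationary error]
The recursion for the stationary error in \citet{LLRW} needs $p\ge2$ and $\gamma<2\mu/((6p-5)L_p^2)$, which at $p=2$ is one seventh of the contraction range. Bound \eqref{eq_moment} has neither restriction, and for $1<p<2$ it gives $\EE|\theta_k^\circ(\gamma)-\theta^*|^p=O(\gamma^{p-1})$. To test it, take $d=1$, $p=2$ and $g(\theta,x)=(\theta-x)^2/2$, with $\EE X=0$ and $\EE X^2=1$. Then $\mu=L_2=\sigma_2=1$ and $\gamma(2)=2$. With $\kappa=\gamma/2$, the stationary second moment is $\kappa/(1-\kappa)$, and \eqref{eq_moment} bounds it by $\kappa/(1-\sqrt\kappa)^2$. So at $p=2$ the leading constant as $\gamma\to0$ cannot be improved, and a blow-up as $\gamma\uparrow\gamma(2)$ cannot be avoided.
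\end{remark}

\begin{remark}[Dependence on the remote past]
The proof constructs the stationary chain in the causal form $H_\gamma(X_k,X_{k-1},\ldots)$. Let $M$ be the left side of \eqref{eq_moment}. Replacing $X_{k-n},X_{k-n-1},\ldots$ by independent copies changes the state at time $k-n$ by at most $2M$ in $\cL^p$. By \eqref{eq_random} below, it changes the state at time $k$ by at most $2M\rho^n$. This is GMC in the sense of \citet{WuShao}, the property from which \citet{LLRW} derive their limit theorems.
\end{remark}

\appendix

\section{Postponed Proofs}\label{sec_proof}

\subsection{A Moment Inequality}

Theorem~\ref{thm_GMC} follows from two applications of Lemma~\ref{lemma_moment}. For $1<p<2$, that lemma uses the following estimate.

\begin{lemma}[H\"older continuity]\label{lemma_holder}
If $1<p<2$, then $|J(x)-J(y)|\le2^{2-p}|x-y|^{p-1}$ for all $x,y\in\RR^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma_holder}]
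Let $\nu(dt)=(p-1)(2-p)t^{p-3}\,dt$ on $(0,\infty)$. Splitting the integral at $t=r$ gives $\int(r\wedge t)\,\nu(dt)=r^{p-1}$ for $r\ge0$. The projection $P_t(x)$ has the direction of $x$ and length $|x|\wedge t$, so $J(x)=\int P_t(x)\,\nu(dt)$, which is \eqref{eq_mixture}. Projection onto a closed convex set does not increase distances, and the ball has diameter $2t$. Thus $|P_t(x)-P_t(y)|\le|x-y|\wedge2t$, and
\[
    |J(x)-J(y)|\le2\int\Big(\frac{|x-y|}{2}\wedge t\Big)\,\nu(dt)=2\Big(\frac{|x-y|}{2}\Big)^{p-1}.\qedhere
\]
\end{proof}

\begin{lemma}[One-step moment inequality]\label{lemma_moment}
Let $p>1$ and $a,b\ge0$. If $U,V\in\cL^p$ satisfy $\EE\langle J(U),V\rangle\ge a\|U\|_p^p$ and $\|V\|_p\le b\|U\|_p$, then
\[
    \|U-V\|_p^p\le\big(1-pa+R(b)\big)\|U\|_p^p.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma_moment}]
The case $\|U\|_p=0$ is trivial, so by homogeneity we may take $\|U\|_p=1$. The variable $\langle J(U),V\rangle$ is integrable by H\"older's inequality. It suffices to show that $\EE D\le R(b)$, where
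\[
    D=|U-V|^p-|U|^p+p\langle J(U),V\rangle .
\]

(i) Case $1<p<2$. By Lemma~\ref{lemma_holder},
\[
    D=p\int_0^1\langle J(U)-J(U-tV),V\rangle\,dt\le2^{2-p}|V|^p\int_0^1pt^{p-1}\,dt=2^{2-p}|V|^p,
\]
and so $\EE D\le2^{2-p}b^p=R(b)$.

(ii) Case $p\ge2$. The function $|x|^p$ is twice continuously differentiable. Its Hessian at $x\ne0$ is $p|x|^{p-2}\{\bm I_d+(p-2)xx^\top/|x|^2\}$, which has operator norm $p(p-1)|x|^{p-2}$. Taylor's formula and H\"older's inequality give
\begin{align*}
    \EE D&\le p(p-1)\int_0^1(1-t)\,\EE\big[|U-tV|^{p-2}|V|^2\big]\,dt\\
    &\le p(p-1)b^2\int_0^1(1-t)\,\|U-tV\|_p^{p-2}\,dt .
\end{align*}
Since $\|U-tV\|_p\le1+tb$, this is at most $R(b)$ by \eqref{eq_R}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_GMC}}

\begin{proof}[Proof of Theorem~\ref{thm_GMC}]
Put $\kappa=\gamma/\gamma(p)\in(0,1)$, and omit the argument $\gamma$ from the iterates.

(i) \textit{Contraction.} Let $\xi,\xi'\in\cL^p$, with the pair $(\xi,\xi')$ independent of $X$. Set $U=\xi-\xi'$ and $V=\gamma\{\nabla g(\xi,X)-\nabla g(\xi',X)\}$. Conditioning on $(\xi,\xi')$ and using the two assumptions, we get $\|V\|_p\le\gamma L_p\|U\|_p$ and
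\begin{equation}\label{eq_drift}
    \EE\langle J(U),V\rangle=\gamma\,\EE\langle J(U),m(\xi)-m(\xi')\rangle\ge\mu\gamma\|U\|_p^p .
\end{equation}
Lemma~\ref{lemma_moment}, with $a=\mu\gamma$ and $b=\gamma L_p$, shows that $1-p\mu\gamma+R(\gamma L_p)\ge0$ and that
\begin{equation}\label{eq_random}
    \|F_X(\xi)-F_X(\xi')\|_p\le\rho\|\xi-\xi'\|_p .
\end{equation}
For constant $\xi,\xi'$ this is \eqref{eq_contraction}. By \eqref{eq_scaling} and \eqref{eq_gammap}, $R(\gamma L_p)\le\kappa^qp\mu\gamma(p)<p\mu\gamma$, so $\rho<1$.

(ii) \textit{Stationary law.} Write $\cF_k=(X_k,X_{k-1},\ldots)$. Let $\cH$ be the Banach space of measurable $\RR^d$-valued functions $H$ with finite norm $\|H(\cF_0)\|_p$, modulo null sets, and define
\[
    (TH)(\cF_0)=F_{X_0}\big(H(\cF_{-1})\big).
\]
The sequence $\cF_{-1}$ is independent of $X_0$ and has the law of $\cF_0$, so $T$ is $\rho$-Lipschitz by \eqref{eq_random}. It sends the constant function $\theta^*$ into $\cH$ because $\sigma_p<\infty$, and therefore maps $\cH$ into itself. Banach's theorem gives a fixed point $H_\gamma\in\cH$. The law $\pi_\gamma$ of $H_\gamma(\cF_0)=F_{X_0}(H_\gamma(\cF_{-1}))$ is then stationary and has a finite $p$-th moment.

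Applying \eqref{eq_random} $k$ times gives \eqref{eq_coupling}, and hence $\theta_k\Rightarrow\pi_\gamma$ from every $\theta_0$. If $\pi$ is any stationary distribution and $f$ is bounded and continuous, then dominated convergence gives $\int f\,d\pi=\int\EE[f(\theta_k)\mid\theta_0=y]\,\pi(dy)\to\int f\,d\pi_\gamma$. Thus $\pi=\pi_\gamma$.

(iii) \textit{Stationary error.} Set $U=\theta_0^\circ-\theta^*$, $V=\gamma\nabla g(\theta_0^\circ,X_1)$ and $M=\|U\|_p$; we may assume $M>0$. Since $m(\theta^*)=0$, \eqref{eq_drift} holds for this pair, with $\xi=\theta_0^\circ$ and $\xi'=\theta^*$. Assumption~\ref{asm_Lip} gives $\|V\|_p\le\gamma(L_pM+\sigma_p)$. So Lemma~\ref{lemma_moment} applies with $a=\mu\gamma$ and $b=\gamma(L_p+\sigma_p/M)$. But $U-V=\theta_1^\circ-\theta^*$ has the same law as $U$, which forces $1-pa+R(b)\ge1$. By \eqref{eq_gammap} and \eqref{eq_scaling},
\[
    R(b)\ge p\mu\gamma=\kappa R(\gamma(p)L_p)\ge R\big(\kappa^{1/q}\gamma(p)L_p\big).
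\]
As $R$ is strictly increasing, $L_p+\sigma_p/M\ge\kappa^{1/q-1}L_p$, which is \eqref{eq_moment}. For $p\ge2$ and $\gamma\le\gamma(p)/4$, it gives $M^2\le4\sigma_p^2\gamma/(L_p^2\gamma(p))=O(\gamma)$.
\end{proof}

\section{Additional References}\label{sec_refs}

The statement of Lemma~\ref{lemma_holder} is known. It is the first-derivative case of Theorem~6.3 in \citet{RN}; see also \citet{Bystrom} for sharp constants in inequalities of this kind. \citet{Nguyen} quote the resulting bound on $|x+y|^p$ in an analysis of stochastic approximation. On the real line, mixtures of the truncations $r\wedge t$ appear in Proposition~1.2 of \citet{Pinelis15}, the closest antecedent of \eqref{eq_mixture} known to us. \citet{Pinelis22} passes from scalar to vector moment inequalities by spherical averaging. Reading the truncations as projections makes both the scalar case analysis and the passage to vectors unnecessary. We have not seen this derivation elsewhere, although so elementary an argument may have been noticed before. We were unable to consult the appendix in which \citet{Wu26} proves Proposition~2.3, and our account of it follows the main text of that paper; the proposition concerns only part (i) of Theorem~\ref{thm_GMC}.

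For $p\ge2$, expanding $|x|^p$ to second order is standard; Lemma~1 of \citet{LLSW} is an instance, with a larger remainder than \eqref{eq_R}. The H\"older--Minkowski step in Lemma~\ref{lemma_moment} is taken from \citet{LLRW}, who apply it to the scalar remainder left by their angle optimization. Here it is applied to the vector remainder directly.

The fixed point argument is a familiar form of the backward iteration in \citet{DF} and \citet{WuShao}. Equating moments before and after a stationary step is also classical, and is used for SGD by \citet{DDB}. The order $\gamma^{p-1}$ obtained for $1<p<2$ parallels known rates for decreasing step sizes \citep{Wang,Chandak}.

\begin{thebibliography}{99}\small

\bibitem[Bystr\"om(2005)]{Bystrom}
Bystr\"om, J. (2005). Sharp constants for some inequalities connected to the $p$-Laplace operator. \textit{Journal of Inequalities in Pure and Applied Mathematics} 6(2), Article 56.

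\bibitem[Chandak et al.(2026)]{Chandak}
Chandak, S., Yadav, A. K., \"Ozg\"ur, A. and Bambos, N. (2026). Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648.

\bibitem[Diaconis and Freedman(1999)]{DF}
Diaconis, P. and Freedman, D. (1999). Iterated random functions. \textit{SIAM Review} 41(1), 45--76.

\bibitem[Dieuleveut et al.(2020)]{DDB}
Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \textit{The Annals of Statistics} 48(3), 1348--1382.

\bibitem[Li et al.(2026)]{LLRW}
Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: A nonlinear time series perspective. arXiv:2610.20894.

\bibitem[Li et al.(2025)]{LLSW}
Li, J., Lou, Z., Schmidt-Hieber, J. and Wu, W. B. (2025). Statistical guarantees for high-dimensional stochastic gradient descent. \textit{Advances in Neural Information Processing Systems}. arXiv:2510.12013.

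\bibitem[Nguyen et al.(2026)]{Nguyen}
Nguyen, H. H., Nguyen, Q. D. T., Nguyen, D. A. and Maguluri, S. T. (2026). Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580.

\bibitem[Pflug(1986)]{Pflug}
Pflug, G. Ch. (1986). Stochastic minimization with constant step-size: Asymptotic laws. \textit{SIAM Journal on Control and Optimization} 24(4), 655--666.

\bibitem[Pinelis(2015)]{Pinelis15}
Pinelis, I. (2015). Best possible bounds of the von Bahr--Esseen type. \textit{Annals of Functional Analysis} 6(4), 1--29. arXiv:1008.5350.

\bibitem[Pinelis(2022)]{Pinelis22}
Pinelis, I. (2022). Multidimensional probability inequalities via spherical symmetry. arXiv:2210.04391.

\bibitem[Rio(2009)]{Rio}
Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \textit{Journal of Theoretical Probability} 22(1), 146--163.

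\bibitem[Robbins and Monro(1951)]{RM}
Robbins, H. and Monro, S. (1951). A stochastic approximation method. \textit{The Annals of Mathematical Statistics} 22(3), 400--407.

\bibitem[Rodomanov and Nesterov(2020)]{RN}
Rodomanov, A. and Nesterov, Y. (2020). Smoothness parameter of power of Euclidean norm. \textit{Journal of Optimization Theory and Applications} 185, 303--326.

\bibitem[Wang et al.(2021)]{Wang}
Wang, H., G\"urb\"uzbalaban, M., Zhu, L., \c{S}im\c{s}ekli, U. and Erdogdu, M. A. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. \textit{Advances in Neural Information Processing Systems} 34, 18866--18877.

\bibitem[Wu(2026)]{Wu26}
Wu, W. B. (2026). Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303.

\bibitem[Wu and Shao(2004)]{WuShao}
Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. \textit{Journal of Applied Probability} 41(2), 425--436.

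\end{thebibliography}

\end{document}
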